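# A proof-size lower bound for SAT-based certification of the fixed-point proximal gradient method on scalar QP problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krupa, Inverso, Tribastone and Bemporad certify the fixed-point proximal gradient method through a bound $\Omega$ on the round-off error of one iteration, which they tighten with a SAT solver. This article shows that such tightening can be intractable for a problem with one variable. We consider truncating arithmetic, encoded by shift-and-add multipliers with ripple-carry adders. For every sufficiently large fractional precision $q$ that is a power of two, we construct a strongly convex QP problem on $[0,1]$ whose exact error-bound is $O(2^{-9q/8})$. Yet every resolution proof of a bound below $(1-2^{1-q/4})2^{-q}$ has size at least $2^{q^\gamma}$, for a constant $\gamma>0$. Thus, in subexponential time $2^{q^{o(1)}}$, a clause-learning solver gains essentially nothing on these problems over the elementary worst-case estimate. The result is unconditional and extends to Frege proofs of any fixed depth. In contrast, for a given Hessian of fixed dimension, integer programming yields the exact error-bound in time polynomial in the word length.

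## 1. Introduction

Model predictive controllers on embedded hardware often solve their quadratic programming (QP) problems in fixed-point arithmetic. Their word length is chosen from a bound on the round-off error. In Jerez et al. (2014) and Patrinos et al. (2015), this bound comes from adding up the worst-case errors of the individual operations.

Krupa et al. (2023) replace that estimate by formal verification. For the proximal gradient method (PGM) with step size $\rho$ on a $\sigma$-strongly convex box-constrained problem, their convergence guarantee applies to tolerances $\epsilon>4\Omega/(\rho\sigma)$, where $\Omega$ bounds the error of one gradient step. They approach the least valid $\Omega$ by bisection, testing each candidate with the encoding of Simić et al. (2022) and the solver MiniSat. Methods that unroll the algorithm, such as Simić et al. (2022) or, in exact arithmetic, Ranjan et al. (2024), grow with the number of iterations. Here only one iteration is encoded. It is natural to ask whether a sufficiently good solver would then find a tight $\Omega$ in time polynomial in the word length, at least for problems with few variables.

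This is a question about proof size, because a clause-learning solver that reports unsatisfiability has implicitly built a resolution refutation (Beame et al., 2004). Beame and Liew (2019) showed that degree-two identities for array multipliers have polynomial-size resolution proofs.

The work closest to ours is Liew (2026). It proves exponential lower bounds for the associativity of multiplication, in resolution and in bounded-depth Frege systems, by a reduction from bipartite perfect matching. The connection between nested multipliers and matchings, which we also use, is due to that article. Its theorem does not cover the certification query. An associativity formula compares two bracketings of a product of three arbitrary words. The scalar certification query has one bracketing and one free word. Its two multiplicative constants are tied together by the step-size rule, and its output is squared and compared with a threshold that may be very loose.

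In this article we answer the question in the negative for the encoding of Section 2. The results are as follows.

*(i)* For every large power of two $q$ and every integer $2\le\tau\le q/8$, there is a scalar problem with Hessian close to $2^\tau$ on which certifying $\Omega$ to within a factor $(1-o(1))2^{\tau-1}$ requires bounded-depth proofs of size $2^{q^\gamma}$. The PGM itself solves this problem exactly in one iteration.

*(ii)* On these problems, exact analysis improves the elementary estimate by at least a quarter of the largest factor possible for a scalar problem on $[0,1]$ with a non-integer Hessian and the same step size.

*(iii)* For a given Hessian of fixed dimension, the least valid $\Omega^2$ is computable in polynomial time. This is a short consequence of classical integer programming results, and it shows that the obstacle lies in the verification method.

**Notation:** Fixed-point numbers have $p$ integer and $q$ fractional bits, and $\operatorname{tr}(x)\doteq2^{-q}\lfloor2^qx\rfloor$. The Euclidean norm is $\|\cdot\|$. A depth-$d$ Frege refutation derives a contradiction in a fixed sound and complete propositional calculus, using formulas with at most $d$ levels of unbounded fan-in connectives. Its size is its number of symbols. Up to polynomial overhead, resolution is a special case of constant depth. Asymptotic notation refers to $q\to\infty$, uniformly in $\tau$.

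## 2. The fixed-point gradient step and its verification query

We consider the problem
$$\min_x\ f(x)=\tfrac12x^\top Qx+c^\top x\quad\text{s.t.}\quad \ell\le x\le u,$$
with $Q$ positive definite and all data representable. The fixed-point PGM is
$$\hat x^{k+1}=\min\{u,\max\{\ell,\hat x^k-\hat g(\hat x^k)\}\},\qquad 
\hat g_i(x)=\operatorname{tr}\Big(\rho\Big(c_i+\sum_j\operatorname{tr}(Q_{ij}x_j)\Big)\Big).$$
We assume that $p$ is large enough to exclude overflow.

**Definition 1.** The *exact error-bound* $\Omega^*$ is the maximum of $\|\rho\nabla f(\hat x)-\hat g(\hat x)\|$ over all representable feasible $\hat x$ and all admissible problem data.

Until Section 4 the problem is scalar, $Q$ and $c\ge0$ are given, and the box is $[0,1]$. As in the case study of Krupa et al. (2023), $\rho$ is the largest representable number not exceeding $1/Q$. Put $a=2^qQ$, $b=2^q\rho$ and $X=2^q\hat x$. The gradient step and its error are computed by the integer program
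$$
\begin{aligned}
P&=a\cdot X,& r_1&=P\bmod2^q,& Y&=\lfloor2^{-q}P\rfloor+2^qc, &&\text{(1a)}\\
Z&=b\cdot Y,& r_2&=Z\bmod2^q,& G&=\lfloor2^{-q}Z\rfloor, &&\text{(1b)}\\
e&=b\cdot r_1+2^qr_2,& v&=e\cdot e. &&&&\text{(1c)}
\end{aligned}
$$
Indeed, $\hat g(\hat x)=2^{-q}G$ and $\rho\nabla f(\hat x)-\hat g(\hat x)=2^{-3q}e$.

We translate (1) into a circuit in the standard way (Kroening and Strichman, 2016, Ch. 6), using words of $8q$ bits.

- Shifts and truncations only rewire bits.
- An adder is a ripple-carry chain of constant-size cells. A comparator is the corresponding carry chain, running from the least to the most significant bit.
- A multiplier forms one row for each bit of one operand, the *selector*. Row $k$ is the other operand shifted left by $k$ and masked by bit $k$ of the selector. Adders sum the rows modulo $2^{8q}$.

Either operand may be the selector, and the ordered list of rows may be bracketed in any way.

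**Definition 2.** The *verification query* $\Phi(\Omega)$ is the CNF formula consisting of the clauses that define the gates of this circuit, together with the assertions $X\le2^q$ and $v>\lfloor2^{6q}\Omega^2\rfloor$.

This models the test for $\Omega$ in Krupa et al. (2023, §4.2). The query is unsatisfiable, which is reported as `PASS`, exactly when $\Omega\ge\Omega^*$. The next lemma delimits what can be gained from it.

**Lemma 1.** *We have $\Omega^*<(1+\rho)2^{-q}$. If $Q$ is not an integer, then $\Omega^*\ge\frac{\rho}{2}2^{-q}$.*

*Proof.* The upper bound follows from $r_1,r_2<2^q$. If $Q$ is not an integer, then $r_1$ ranges over a nontrivial subgroup of $\mathbb Z/2^q\mathbb Z$. Such a subgroup contains $2^{q-1}$, so $e\ge b2^{q-1}$ for some $X$. ∎

We call $(1+\rho)2^{-q}$ the *elementary estimate*.

## 3. Lower bound on the cost of certification

We first construct the problems. Let $q$ be a large power of two and $N=\lfloor q^{1/50}\rfloor$. Let $B$ be the least power of two with $\beta\doteq2^B\ge N$, so that $\beta<N^2$.

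Choose positive integers $h_0,\dots,h_N$ greedily so that
$$\sum_jk_jh_j\ne0\quad\text{whenever }k\in\mathbb Z^{N+1}\text{ and }0<\sum_j|k_j|\le20.\tag{2}$$
Each choice must avoid at most $20(2N+1)^{19}$ values. Hence $H\doteq\max_jh_j=O(N^{19})$. For an integer $2\le\tau\le q/8$, define
$$\zeta=2^{-7q/16},\qquad S=\zeta\Big(\sum_{i=1}^N\beta^{21Hh_i}+\sum_{j=0}^N\beta^{h_j}\Big),\qquad Q=2^\tau(1-S),\qquad c=2^{1-q}.\tag{3}$$
Since $BH^2=o(q)$, we have $S=2^{-7q/16+o(q)}$. The number $Q$ has $q$ fractional bits, lies in $(2^\tau-2^{-q/4},2^\tau)$, and is computable in time polynomial in $q$.

**Theorem 1.** *For every $d$ there are $\gamma>0$ and $q_0$ such that the following holds for every power of two $q\ge q_0$, every integer $2\le\tau\le q/8$, and the problem (3) on $[0,1]$.*

*(i) The PGM reaches the exact minimizer in one iteration from every representable feasible point, and $\Omega^*=2\rho\,2^{-q}=(1+o(1))2^{1-\tau-q}$.*

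*(ii) For every $\Omega$ with*
$$\Omega^*\le\Omega\le(1-2^{1-q/4})\,2^{-q},$$
*the query $\Phi(\Omega)$ is unsatisfiable, and each of its depth-$d$ Frege refutations has size at least $2^{q^\gamma}$.*

*(iii) The same conclusion holds for the formula that encodes only (1a), (1b) and $X\le2^q$, and asserts that the lowest bits of $G$ and $X$ differ.*

*Proof of (i).* The number $2^{-\tau}(1+S+S^2)$ is representable because $2^{q-\tau}\zeta^2\ge1$. It falls short of $1/Q$ by $2^{-\tau}S^3/(1-S)<2^{-q}$. Therefore
$$\rho=2^{-\tau}(1+S+S^2),\qquad\rho Q=1-S^3.\tag{4}$$
With $r=2^{-q}r_1\in[0,1)$, we obtain $\rho Y=X+\rho(2-r)-S^3X$. Moreover,
$$0\le S^3X\le2^{-5q/16+o(q)}<\rho<\tfrac12 .$$
Thus $X<\rho Y<X+1$ and $G=X$. The next iterate is $0$, which is the minimizer. The error equals $(2\rho-S^3X)2^{-q}$, which is positive and is largest at $X=0$. ∎

*Proof of (ii) and (iii).* See Appendix A.

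The idea is as follows. The two sums in (3) represent the two sides of a bipartite graph with $N$ and $N+1$ vertices, and certain bits of $X$ represent its edges. Multiplying by $S$ computes the vertex degrees, and multiplying by $S$ again adds them up. Multiplying by $S^2$ counts every edge twice. The cancellation in (4) therefore contains the fact that the degrees sum to twice the number of edges. A perfect matching would violate this count by one. We place the missing unit where it causes a borrow in $Z$, so that the apparent error jumps to almost $2^{-q}$. Most of the proof consists in showing that no intermediate wire, including those of the squaring circuit, helps to exclude such a matching.

**Corollary 1.** *Consider a solver whose runs on unsatisfiable formulas translate into resolution refutations with polynomial overhead. There is $\gamma>0$ such that, on the problems (3) with $q$ large, every $\Omega$ for which it returns `PASS` within $2^{q^\gamma}$ steps satisfies*
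$$\Omega>(1-2^{1-q/4})2^{-q}=(1-o(1))\,2^{\tau-1}\,\Omega^*.$$

The threshold $4\Omega/(\rho\sigma)$ on the certifiable tolerance is inflated by the same factor, whatever branching heuristic or bisection schedule is used. The factor tends to $2$ already for $Q\approx4$. For $\tau=q/8$ it is about $2^{q/8-1}$, and the certified bound is at least $1-o(1)$ times the elementary estimate.

**Remark 1.** By Lemma 1, exact analysis of a problem with non-integer $Q$ improves the elementary estimate by a factor of at most $2(1+\rho)/\rho$. For (3) the factor is $(1+\rho)/(2\rho)$, a quarter of this limit.

**Remark 2.** Part (iii) shows that the difficulty remains when the squaring and the error tracking are removed. What is left is a linear bit-vector formula with one free word. It expresses the correctness of dividing by a constant through multiplication by its reciprocal, in the spirit of Granlund and Montgomery (1994).

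## 4. Obtaining the exact error-bound in fixed dimension

We return to dimension $n$ and let $c$, $\ell$ and $u$ range over the representable points of given boxes. We use the following result: in fixed dimension, the vertices of the convex hull of the integer points of a rational polytope can be listed in polynomial time (Hartmann, 1989; see also Cook et al., 1992).

**Theorem 2.** *Fix $n$. Given $Q$, $\rho$ and the ranges of $c,\ell,u$, the number $(\Omega^*)^2$ can be computed exactly in time polynomial in $p+q$.*

*Proof.* Put $a_{ij}=2^qQ_{ij}$ and $b=2^q\rho$. Take as integer variables the vectors $X=2^q\hat x$, $C=2^qc$, $2^q\ell$, $2^qu$ and $G$, and a matrix $Y$. Impose the given ranges, the constraint $2^q\ell\le X\le2^qu$, and
$$0\le a_{ij}X_j-2^qY_{ij}\le2^q-1,\qquad 0\le b\Big(C_i+\sum_jY_{ij}\Big)-2^qG_i\le2^q-1.$$
This defines a polytope in dimension $n^2+5n$. Its integer points are exactly the possible evaluations of $\hat g$, with $\hat g(\hat x)=2^{-q}G$. The error vector $2^{-q}(\rho(QX+C)-G)$ is linear in the variables, so its squared norm is convex. The maximum is therefore attained at a vertex of the integer hull, and it suffices to evaluate all of these. ∎

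## 5. Conclusions

Restricting verification to one iteration removes the dependence on the iteration count, but it does not make SAT-based certification polynomial in the word length. For the encoding of Section 2, there are scalar problems on which no resolution-based solver can efficiently obtain even a coarse approximation of the exact error-bound. Reasoning about the integer variables directly avoids this obstacle in every fixed dimension.

The lower bound is asymptotic and concerns constructed problems. It does not predict running times at 32 bits, and Theorem 2 makes no claim of practical speed. We have not treated typical Hessians, carry-save multipliers, or tools that rewrite the query algebraically before encoding it.

## Appendix A. Proofs and auxiliary lemmas

### A.1. Short derivations from the matching principle

Take left vertices $1,\dots,N$, right vertices $0,\dots,N$, and one Boolean variable for each left-right pair. The formula $\mathrm{PM}_N$ says that every vertex has exactly one partner. This is the bijective pigeonhole principle, for which the following is known.

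**Theorem 3** (Pitassi et al., 1993; Krajíček et al., 1995). *For every $d$ there is $\gamma'>0$ such that, for all large $N$, every depth-$d$ Frege refutation of $\mathrm{PM}_N$ has size at least $2^{N^{\gamma'}}$.*

All implied constants below are absolute, and $q=N^{O(1)}$. A formula in the variables of $\mathrm{PM}_N$ is *small* if it has depth $O(1)$ and size $N^{O(1)}$. It is *derivable* if it has a derivation from $\mathrm{PM}_N$ within the same bounds.

A *term* $T$ is a family of small formulas "$T=k$", for integers $|k|\le N^{O(1)}$, of which derivably exactly one holds. We identify terms that are derivably equal, and we identify $0/1$ terms with formulas.

Let $\pi$ be a permutation of $\{0,\dots,N\}$. We read it as matching each left vertex $i\ge1$ to $\pi(i)$ and leaving $\pi(0)$ unmatched. An integer function of $\pi$ of magnitude $N^{O(1)}$ is *local* if it is determined by the values $\pi(i)$ and $\pi^{-1}(j)$ on a fixed set of $O(1)$ left vertices $i$ and right vertices $j$.

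We use three rules.

**(D1) Cases.** A function of $O(1)$ terms with magnitude $N^{O(1)}$ is a term, and a relation among $O(1)$ terms is a small formula. Both are written by listing tuples of values. If such a relation follows from $O(1)$ others, it can be derived from them by checking every tuple. Repeating this $N^{O(1)}$ times allows induction along a sequence of terms.

**(D2) Carry chains.** Given $N^{O(1)}$ terms $g_m,p_m$ with values in $\{0,1\}$, there are $0/1$ terms $\kappa_m$ for which $\kappa_0=0$ and $\kappa_{m+1}=g_m\vee(p_m\wedge\kappa_m)$ are derivable. Take the usual look-ahead formulas
$$\kappa_m=\bigvee_{k<m}\Big(g_k\wedge\bigwedge_{k<l<m}p_l\Big).$$

**(D3) Local functions.** Every local function defines a term. A relation among $O(1)$ local functions is derivable if it holds for all $\pi$ with $\pi(0)$ outside some fixed set of $O(1)$ right vertices.

To justify (D3), use the axioms of $\mathrm{PM}_N$ to distinguish cases according to the partners of all the vertices involved, including those in the excluded set. There are $N^{O(1)}$ cases. A case that is not a partial matching contradicts an axiom. Every other case extends to a permutation with $\pi(0)$ outside the excluded set. It thus determines the values of the functions, and these values satisfy the relation. The formula "$T=k$" is the disjunction of the partial matchings of the vertices of $T$ that give the value $k$.

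Every term below is defined by $O(1)$ nested uses of these rules. We say that a circuit is *realized* on given input and output terms if its other wires can be assigned small formulas so that all its gate clauses are derivable.

### A.2. Realizing arithmetic circuits

Let $M=8q/B$. A *digit vector* is a sequence of terms $D=(D_0,\dots,D_{M-1})$, which may be negative or exceed $\beta$. Entries with negative index are zero. The shift $\Lambda$ is given by $(\Lambda D)_m=D_{m-1}$.

We write $D\sim D'$ if there are terms $\kappa_0=0,\kappa_1,\dots,\kappa_M$ for which
$$D_m+\beta\kappa_{m+1}=D'_m+\kappa_m\qquad(0\le m<M)\tag{5}$$
is derivable. This relation is symmetric and transitive. It is preserved by sums, by multiplication by a term and by powers of $\Lambda$. Taking $\kappa_m=-D_{m-1}$ shows that
$$\beta D\sim\Lambda D.\tag{6}$$

A *word* is a digit vector with entries in $\{0,\dots,\beta-1\}$, so it has $8q$ bits. Let $A\ll k$ be the word $A$ shifted left by $k=sB+h$ bits, where $0\le h<B$. Then
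$$A\ll k\ \sim\ 2^h\Lambda^sA.\tag{7}$$
For $s=0$ this is witnessed by $\kappa_{m+1}=\lfloor2^hA_m/\beta\rfloor$, and the general case follows by applying $\Lambda^s$.

**Lemma 2.**

*(i) For every digit vector $D$ there is a word $A\sim D$.*

*(ii) If $A,A',A''$ are words with $A''\sim A+A'$, then the adder is realized on inputs $A,A'$ and output $A''$.*

*(iii) Let $A\sim D$ and $A'\sim D'$, where $A,A'$ are words. Suppose that there are digit vectors $\Pi^0=0,\Pi^1,\dots,\Pi^M$ for which $\Pi^{s+1}=\Pi^s+D_s\Lambda^sD'$ is derivable. Then, for every word $A''\sim\Pi^M$, the multiplier is realized on selector $A$, second input $A'$ and output $A''$.*

*Proof.* (i) Split each entry into $O(1)$ signed base-$\beta$ digits and apply (6). We may then assume $|D_m|=O(\beta)$. Put $\nu_0=0$ and $\nu_{m+1}=\lfloor D_m/\beta-1/2\rfloor=O(1)$. The vector with entries $\tilde D_m=D_m-\beta\nu_{m+1}+\nu_m$ satisfies $\tilde D\sim D$, and $0\le\tilde D_m\le2\beta-2$ for large $N$. Apply (D2) with $g_m$ the formula $\tilde D_m\ge\beta$ and $p_m$ the formula $\tilde D_m=\beta-1$. Then $A_m=\tilde D_m+\kappa_m-\beta\kappa_{m+1}$ defines the required word.

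(ii) We have $A''_m+\beta\kappa_{m+1}=A_m+A'_m+\kappa_m$. By induction, $\kappa_m\in\{0,1\}$ is derivable. Assign $\kappa_m$ to the carry entering the $m$-th group of $B$ cells. Assign to the internal wires of the group the values computed from $A_m$, $A'_m$ and $\kappa_m$. The equation says that the group outputs $A''_m$ and $\kappa_{m+1}$, so every gate clause follows by (D1).

(iii) Let $A_s+\beta\kappa_{s+1}=D_s+\kappa_s$. For $k=sB+h<8q$ with $0\le h<B$, define
$$W^k=\Pi^s+\big((A_s\bmod2^h)-\kappa_s\big)\Lambda^sD',$$
and put $W^{8q}=\Pi^M$. Note that $W^0=0$. Let $\alpha_k$ be bit $k$ of $A$. If $h<B-1$, then $W^{k+1}-W^k=\alpha_k2^h\Lambda^sD'$. If $h=B-1$, then (6) gives
$$W^k+\alpha_k2^h\Lambda^sD'=\Pi^s+(D_s-\beta\kappa_{s+1})\Lambda^sD'\sim\Pi^{s+1}-\kappa_{s+1}\Lambda^{s+1}D'=W^{k+1}.$$
By (7), row $k$ of the multiplier is therefore $\sim W^{k+1}-W^k$.

Each adder of the multiplier outputs the sum of a range of rows $k,\dots,k'-1$. Use (i) to assign it a word $\sim W^{k'}-W^k$, taking $A''$ for the final adder. These words are defined directly from the $W^k$, so their depth does not grow with the number of adders. Part (ii) realizes every adder. ∎

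### A.3. Products with local partial sums

We now supply the vectors $\Pi^s$ required by Lemma 2(iii). Consider Laurent polynomials in $y_1,\dots,y_N,t_0,\dots,t_N$ with integer coefficients of magnitude $N^{O(1)}$. The *degree* of a monomial is the sum of the absolute values of its exponents. For such a polynomial $F$, let $F_\pi$ be the result of substituting $t_i=z_{\pi(i)}$, where $z_0,\dots,z_N$ are new variables.

Give $y_i$ the weight $21Hh_i$ and $z_j$ the weight $h_j$, and extend weights additively to monomials in $y,z$. Among monomials of degree at most $10$, those with $y$-part $\alpha$ have weights in
$$I_\alpha=[\operatorname{wt}(\alpha)-10H,\ \operatorname{wt}(\alpha)+10H].$$
By (2), these intervals are disjoint, and distinct monomials have distinct weights.

For $F$ of degree at most $10$, let $F_\pi[m]$ be the coefficient in $F_\pi$ of the monomial $\mu$ of degree at most $10$ and weight $m$, or zero if there is none. This coefficient is local, since it is determined by $\pi^{-1}(j)$ for the variables $z_j$ that occur in $\mu$.

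Write $F=\sum_\alpha\alpha F^\alpha(t)$, where $\alpha$ runs over monomials in $y$. We call $F$ *regular* if it has degree at most $5$ and each $F^\alpha$ is symmetric in the set of variables consisting of $t_0$ and all $t_i$ for which $y_i$ does not occur in $\alpha$. In that case the whole polynomial $F^\alpha_\pi$ is determined by the at most five values $\pi(i)$ with $y_i$ in $\alpha$.

**Lemma 3.** *If $F$ and $F'$ are regular, then $\sum_{k<s}F_\pi[k]\,F'_\pi[m-k]$ is local for all integers $s,m$.*

*Proof.* The sum vanishes unless $m$ is the weight of a monomial $\mu$ of degree at most $10$. Let $F^<$ be the sum of those $\alpha F^\alpha$ for which $I_\alpha$ lies entirely below $s$. This polynomial does not depend on $\pi$. Its contribution is $(F^<F')_\pi[m]$, which is local.

The only other contribution comes from the $\alpha$, if there is one, with $s\in I_\alpha$. It is determined by $F^\alpha_\pi$ and $F'^{\alpha'}_\pi$, where $\alpha\alpha'$ is the $y$-part of $\mu$. By regularity, these depend on at most ten values $\pi(i)$. ∎

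**Lemma 4.** *Let $\Sigma=\sum_{i=1}^Ny_i+\sum_{i=0}^Nt_i$ and $\xi=\sum_{i=1}^Ny_i^{-1}t_i^{-1}$. The polynomials $1,\Sigma,\Sigma^2,\Sigma^3,\xi$ and*
$$\xi_1=\Sigma\xi+t_0^{-1},\qquad\xi_3=\Sigma^3\xi+3\Sigma^2t_0^{-1}$$
*are regular.*

*Proof.* The first five are immediate. For the other two, write
$$\xi_1=\sum_{i=1}^Nt_i^{-1}\Big[\frac{\Sigma-y_i}{y_i}\Big]+\sum_{i=0}^Nt_i^{-1},$$
$$\xi_3=\sum_{i=1}^Nt_i^{-1}\Big[\frac{(\Sigma-y_i)^3}{y_i}-3\Sigma y_i+y_i^2\Big]+3\Sigma^2\sum_{i=0}^Nt_i^{-1}.$$
Each bracket is symmetric in all the $t$ variables, and $y_i$ occurs in each of its monomials. The last summand of each line is symmetric in all the $t$ variables. ∎

An *expression* is a formal sum of $O(1)$ summands $2^kF$, where $F$ has degree at most $10$ and $0\le k\le5q$. We require $k\ge q/8$ if $F$ has a negative exponent. The expression is *regular* if all its polynomials are.

We identify an expression with a digit vector. For $k=sB+h$ with $0\le h<B$, the summand $2^kF$ contributes the local function $2^hF_\pi[m-s]$ to entry $m$. All weights are $o(q/B)$, so every nonzero contribution has $0\le m<M$. By (D3), collecting summands with the same power of two does not change the digit vector. By (6) and (7), a left shift of a word corresponds to multiplying its expression by a power of two.

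**Lemma 5.**

*(i) Let $\mathsf F,\mathsf F'$ be regular expressions whose product is an expression. For any words $A\sim\mathsf F$, $A'\sim\mathsf F'$ and $A''\sim\mathsf F\mathsf F'$, the multiplier is realized on inputs $A,A'$ and output $A''$, with either selector.*

*(ii) If $t_0$ occurs in every monomial of an expression, then its digit vector is derivably zero.*

*(iii) Let $A\sim K+\mathsf F$ be a word, where the expression $K$ is a sum of signed powers of two, and the powers of two in the expression $\mathsf F$ are at most $2^k$, with $k\le 5q$. Then there are a position $k'=k+o(q)$ and a derivable division into $N^{O(1)}$ cases with the following property. In each case, the bits of $A$ from position $k'$ upward are derivably those of a fixed integer $K'$ modulo $2^{8q}$, where $|K'-K|\le2^{k+o(q)}$.*

*Proof.* (i) Let $D,D'$ be the digit vectors of $\mathsf F,\mathsf F'$, and put $\Pi^s_m=\sum_{l<s}D_lD'_{m-l}$ as a function of $\pi$. Lemma 3, applied to each pair of summands, shows that it is local. The recurrence of Lemma 2(iii) holds for every $\pi$, so it is derivable by (D3). The vector $\Pi^M$ differs from the digit vector of $\mathsf F\mathsf F'$ only in that some summands carry a factor $\beta$ in place of a shift. By (6), Lemma 2(iii) applies. The argument is symmetric in the operands.

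(ii) Each entry is a combination of the coefficients of $O(1)$ fixed monomials in $y,z$. It vanishes unless $z_{\pi(0)}$ occurs in one of them. Now apply (D3).

(iii) Choose $k'=sB=k+o(q)$ so that the entries of $\mathsf F$ vanish from index $s$ onward. Let $K_m$ be the constant entries of $K$. For $m\ge s$, equation (5) reads $A_m+\beta\kappa_{m+1}=K_m+\kappa_m$. Distinguish cases by the value of $\kappa_s$. Since $0\le A_m<\beta$, induction determines every $A_m$ with $m\ge s$. These are the digits of
$$K'=\kappa_s\beta^s+\sum_{m\ge s}K_m\beta^m,$$
and $|K'-K|\le N^{O(1)}\beta^s$. ∎

A comparator with a constant threshold is realized on any input word by (D2). Suppose that, in each case of Lemma 5(iii), the known leading bits differ from those of the threshold in the same direction. Then the output of the comparator is derivable: the highest differing bit fixes the carry, and the cells above it propagate that value.

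### A.4. Proof of Theorem 1(ii) and (iii)

Both formulas are unsatisfiable by part (i). We assign small formulas to all their variables so that every clause becomes derivable.

Put $\eta=2^{1-\tau}$, $\theta=2^{-q/4}$ and $\lambda=\eta+\theta$. A multiple of $\lambda$ is always read as two summands. We identify $S$ with $\zeta\Sigma$. This agrees with (3) when each variable of $\Sigma_\pi$ is replaced by $\beta$ raised to its weight. By (4), the constant words $a$ and $b$ satisfy
$$a\sim2^{q+\tau}(1-S),\qquad b\sim2^{q-\tau}(1+S+S^2),$$
since in each case both sides are constant digit vectors with the same value. Define
$$
\begin{aligned}
\mathsf X&=2^{q-1}+\lambda\zeta^{-2}\xi,\qquad\qquad \Delta=\lambda\zeta^{-1}t_0^{-1},\\
\mathsf V&=(1-S)\mathsf X-\Delta=2^{q-1}(1-S)+\lambda\zeta^{-2}\xi-\lambda\zeta^{-1}\xi_1,\\
\mathsf R&=\eta(S+S^2)+4\lambda S-2^{q-1}S^3-\lambda\zeta\xi_3,\\
\mathsf E&=2^q(1-\theta+\mathsf R).
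\end{aligned}
$$
We have $\theta\zeta^{-1}=2^{3q/16}$, $2^q\theta\zeta=2^{5q/16}$ and $2^q\eta\zeta^2\ge2$. Together with Lemma 4, this shows that $\mathsf X$, $\mathsf V$ and $\mathsf E$ are regular expressions. All powers of two in $\mathsf R$ are at most $2^{-5q/16}$.

*The input.* Choose a word $X\sim\mathsf X$. By Lemma 5(iii), its leading bits are those of a number within $2^{7q/8+o(q)}$ of $2^{q-1}$. Hence the assertion $X\le2^q$ is derivable.

*Line (1a).* Choose a word $V\sim2^\tau\mathsf V$. By Lemma 5(iii) with $K=2^{q+\tau-1}$, its bits from position $2q$ upward are derivably zero. Put $P=V\ll q$. Lemma 5(ii), applied to $2^{q+\tau}\Delta$, gives
$$P\sim2^{q+\tau}\mathsf V\sim2^{q+\tau}(1-S)\mathsf X.$$
So Lemma 5(i) realizes $P=a\cdot X$. The truncations give $r_1=0$ and $\lfloor2^{-q}P\rfloor=V$. Since $2^qc=2=2^\tau\eta$, Lemma 2(ii) realizes the addition with a word $Y\sim2^\tau(\mathsf V+\eta)$.

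*Line (1b).* Expanding, with the powers of two treated as formal symbols, gives
$$(1+S+S^2)(\mathsf V+\eta)-(\mathsf X-\theta+\mathsf R)=-\Delta-(S\Delta-\lambda)+2(S^2\Delta-2\lambda S).\tag{8}$$
The variable $t_0$ occurs in every monomial on the right, because
$$S\Delta-\lambda=\lambda\,\frac{\Sigma-t_0}{t_0},\qquad S^2\Delta-2\lambda S=\lambda\zeta\Big(\frac{(\Sigma-t_0)^2}{t_0}-t_0\Big).$$
Multiplying (8) by $2^q$ and applying Lemma 5(ii), we obtain
$$2^q(1+S+S^2)(\mathsf V+\eta)\ \sim\ 2^q(\mathsf X-1)+\mathsf E.\tag{9}$$

Choose words $G'\sim\mathsf X-1$ and $E\sim\mathsf E$. The leading bits of $E$ are those of a number within $2^{11q/16+o(q)}$ of $2^q-2^{3q/4}$. Its bits from position $q$ upward are therefore derivably zero. Let $Z$ take its lowest $q$ bits from $E$ and the others from $G'\ll q$. Then $Z=E+(G'\ll q)$ entry by entry. By (9) and Lemma 5(i), $Z=b\cdot Y$ is realized, and $r_2=E$.

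*Line (1c).* The multiplier $b\cdot r_1$ has constant inputs and output zero. The addition is thus realized with $e=E\ll q\sim2^q\mathsf E$. Since $\mathsf E$ is regular, Lemma 5(i) realizes $v=e\cdot e$ with a word
$$v\sim2^{4q}(1-\theta+\mathsf R)^2.$$
By Lemma 5(iii), the leading bits of $v$ locate it within $2^{4q-5q/16+o(q)}=o(\theta2^{4q})$ of $2^{4q}(1-\theta)^2$. On the other hand, the hypothesis on $\Omega$ gives
$$2^{6q}\Omega^2\le2^{4q}(1-2\theta)^2<2^{4q}(1-\theta)^2-\theta2^{4q}.$$
The assertion $v>\lfloor2^{6q}\Omega^2\rfloor$ is therefore derivable. This accounts for every clause of $\Phi(\Omega)$.

*The formula of part (iii).* Entry $0$ of $\mathsf X$ is $0$, and entry $0$ of $\mathsf X-1$ is $-1$. Equation (5) with $m=0$ gives $X_0=0$ and $G'_0=\beta-1$. The lowest bit of $G=\lfloor2^{-q}Z\rfloor$ is that of $G'$, so it derivably differs from the lowest bit of $X$.

*The size bound.* Take a depth-$d$ refutation of size $s$ of either formula. Substitute the assigned small formulas for its variables, and prepend the derivations of its $N^{O(1)}$ clauses. The result is a refutation of $\mathrm{PM}_N$ of depth $d+O(1)$ and size $sN^{O(1)}$. By Theorem 3, $s\ge2^{N^{\gamma'}}N^{-O(1)}$ for some $\gamma'>0$ depending only on $d$. Since $N=\lfloor q^{1/50}\rfloor$, this is at least $2^{q^\gamma}$ with $\gamma=\gamma'/100$ for all large $q$. ∎
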